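# Reactive Areas for Continuous Guidance of Turning-Limited Vehicles: Two Turning Radii in the Plane, Four Around Convex Obstacles in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with constant speed and minimum turning radius $\rho$ obeys a path-following law, from which it may depart only within distance $w$ of a static obstacle. We ask when a guidance law whose trajectories depend continuously on the initial position and heading can prevent collision from every state at distance at least $w$. In even dimensions this is possible if and only if $w>2\rho$, for every compact obstacle. In odd dimensions, $w>4\rho$ suffices for every compact obstacle if dynamic time-varying laws are allowed, and it is necessary for every convex obstacle. For a smooth obstacle and $\rho\to0$, the required ratio $w/\rho$ tends to $2$ if every boundary component has zero Euler characteristic, and to $4$ otherwise. Smooth static feedback approaches these limits. It also lets almost every entering trajectory leave the reactive area, provided that no nominal trajectory stays on the reactive boundary. Finally, for convex obstacles and $w>\rho$, we find the exact number of continuous evasive maneuvers that are needed.

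## I. Introduction

A guiding vector field steers a vehicle toward a desired path and along it [2]. When an obstacle occludes the path, it is natural to keep this field far from the obstacle and blend it with an avoidance field inside a *reactive area*. Yao, Lin, Anderson and Cao [1] analyzed this design for a planar single integrator. They found a limitation shared by all blends: if the reactive area contains no singular point of the path-following field, the composite field has a saddle point there. They left open the analysis of higher dimensions, nonholonomic vehicles and turning-rate limits, and warned that safety might be lost for such vehicles.

For a single integrator the limitation is mild, because a robot that cannot decide how to pass the obstacle comes to rest. A fixed-wing aircraft cannot stop, so its indecision takes up space. This paper determines how much.

Several designs are available. Huber, Slotine and Billard [3] rotate a nominal field around star-shaped obstacles in any dimension, without a turning bound. Molnar et al. [4] construct control barrier functions for fixed-wing aircraft. Xiao et al. [5] adapt the reactive boundary to the turning circles of planar robots. Closest to our question, Squires et al. [6] derive a sufficient sensing range from a constant-turn maneuver, allowing one turning diameter per aircraft. These works analyze particular controllers.

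Obstructions that apply to all controllers are mostly qualitative. Continuity forbids making a discrete decision in bounded time [7], and robust global obstacle avoidance calls for hybrid control [8]. Kvalheim and Koditschek [9], and de Sa and Ames [10], give necessary conditions for a prescribed compact set with nonzero Euler characteristic to be rendered safe. In geometry, Saldanha and Zühlke [11] show how the topology of spaces of planar curves with bounded curvature changes with the distance between the endpoints. We know of no earlier result that gives the clearance required by continuous guidance.

*Contributions:* Let $w$ be the width of the reactive area, $\rho$ the turning radius and $n$ the dimension.

1. For even $n$ and any compact obstacle, a safe continuous law exists if and only if $w>2\rho$. For odd $n$ and any compact convex obstacle, even a single point, it exists if and only if $w>4\rho$ (Theorem 1). The odd-dimensional law is dynamic and time-varying.

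2. For a smooth obstacle of any shape and sufficiently small $\rho$, we construct a smooth *static* law of width $(2+\varepsilon)\rho$ or $(4+\varepsilon)\rho$, according to the Euler characteristics of the boundary components. Both constants are optimal. If no nominal trajectory stays on the reactive boundary, almost every entering trajectory leaves the reactive area (Theorem 2). No hypotheses on equilibria or closed orbits of the composite system, such as C.2 and C.3 in [1, Theorem 1], are needed.

3. For convex obstacles and $w>\rho$, we compute the least number of continuous maneuvers that together save every state. In $\mathbb R^3$ it drops from three to two to one as $w$ passes $2\rho$ and $4\rho$ (Theorem 3).

Obstacles are static throughout, and all initial headings are allowed. As in [1], leaving the reactive area does not exclude entering it again. We make no claim about progress along the path.

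*Paper Structure:* Section II formulates the problem. Section III constructs composite laws, and Section IV proves the matching lower bounds. Section V treats static feedback, Section VI treats switching, and Section VII concludes.

## II. Problem Formulation

### A. Preliminaries and notations

Let $n\ge2$ and let $\mathbb S$ be the unit sphere in $\mathbb R^n$. For $v\in\mathbb S$, put $P_v=I-vv^\top$. The open ball of radius $r$ about $p$ is $B(p,r)$, and $\chi$ is the Euler characteristic.

We use the following classical facts [13], [14].

- The outward Gauss map of a compact smooth domain $\mathcal O$ has degree $\chi(\mathcal O)$. For odd $n$, its degree on a boundary component $\Sigma_0$ is $\chi(\Sigma_0)/2$.
- A closed connected manifold with $\chi=0$ has a nowhere vanishing tangent field. Every closed odd-dimensional manifold has $\chi=0$.

### B. Vehicle and nominal law

The position $\xi\in\mathbb R^n$ and heading $v\in\mathbb S$ obey

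$$\dot\xi=v,\qquad \dot v=u,\qquad u\perp v,\quad |u|\le1/\rho. \tag{1}$$

Inputs and trajectories satisfying (1) are *admissible*. A family of admissible trajectories is *continuous* if $(\xi,v)$ is jointly continuous in time and in the parameter of the family.

We fix an arbitrary smooth admissible *nominal law* $u_{\mathcal P}(\xi,v)$. Typically it aligns the heading with a guiding vector field for the desired path.

### C. Obstacles and reactive areas

The obstacle is a nonempty compact set $\mathcal O$, possibly disconnected and including any safety margin. We call it *smooth* if it is a domain with smooth boundary. Put $d(\xi)=\operatorname{dist}(\xi,\mathcal O)$. For $w>0$, the *reactive area* is $\{d<w\}$, the *closed reactive area* is $\{d\le w\}$, and the *reactive boundary* is $\mathcal R=\{d=w\}$.

Some of the lower bounds use the following assumption.

**Assumption 1.** Either $\mathcal O$ is convex, or $\mathcal O$ is smooth and disjoint from all its open exterior tangent balls of radius $4\rho$.

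In the convex case, let $\Sigma=\{d=\rho\}$, which is a $C^1$ sphere, and let $q(y)$ be the point of $\mathcal O$ nearest to $y\in\Sigma$. In the smooth case, let $\Sigma=\partial\mathcal O$ and $q(y)=y$. In both cases the outward unit normal $\nu$ of $\Sigma$ satisfies

$$d\big(q(y)+s\nu(y)\big)=s,\qquad 0\le s\le4\rho. \tag{2}$$

In the convex case $\nu$ has degree one.

### D. Problem formulation

**Definition 1.** A *continuous guidance law* is a continuous family of admissible trajectories on $[0,\infty)$, one from each state with $d\ge w$, such that $\dot v=u_{\mathcal P}(\xi,v)$ whenever $d(\xi)>w$. Following [1], we consider two objectives.

1. (Safety.) No trajectory of the family meets $\mathcal O$.
2. (Penetrability.) Almost every trajectory of the family is outside the closed reactive area at arbitrarily large times.

The definition covers locally Lipschitz feedback, time-varying feedback, and dynamic feedback whose internal state is initialized continuously. The law may know the whole obstacle. It agrees with $u_{\mathcal P}$ outside a compact set of states, so any continuous error function that is nonincreasing under $u_{\mathcal P}$ remains bounded above.

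**Definition 2.** An *evasive maneuver* is a continuous family of admissible trajectories on $[0,\infty)$, one from each state in $\mathcal R\times\mathbb S$. It *saves* a state if the corresponding trajectory never meets $\mathcal O$.

Every continuous guidance law restricts to an evasive maneuver. In all constructions and proofs we rescale lengths so that $\rho=1$.

## III. Composite Guidance Law

Given $0<w'<w$, choose a smooth bump function $Z:\mathbb R^n\to[0,1]$ with $Z=1$ on $\{d\le w'\}$ and $Z=0$ on $\{d\ge w\}$. We blend $u_{\mathcal P}$ with a loitering law, using the weights $1-Z$ and $Z$.

A colliding trajectory must contain an arc in $\{d\le w'\}$ whose endpoints are at least $w'$ apart. The blend is therefore safe if every arc of the loitering law has diameter less than $w'$.

The first lemma uses the constant-turn maneuver of [6].

**Lemma 1.** *If $n$ is even and $w>2\rho$, there is a safe smooth static guidance law.*

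*Proof.* Take $w'>2$ and a skew matrix $J$ with $J^2=-I$. Put $u=(1-Z)u_{\mathcal P}+ZJv$. This input is admissible, and where $Z=1$ the trajectories are unit circles. ∎

For odd $n$, no turning direction can be chosen continuously for all headings. We use two turning directions, one after the other.

**Lemma 2.** *If $w>4\rho$, there is a safe continuous guidance law, given by smooth time-varying feedback with an internal state in $SO(n)$.*

*Proof.* Choose $\delta>0$ with $4+\delta<w'<w$, and fix $v_*\in\mathbb S$. Stereographic projection gives smooth unit tangent fields $a$ on $\mathbb S\setminus\{-v_*\}$ and $b$ on $\mathbb S\setminus\{v_*\}$. Let $H:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. Define

$$\alpha(v)=\frac{v\cdot v_*}{1-(v\cdot v_*)^2},\qquad \kappa(v,t)=\big(1-H(t-\alpha(v))\big)a(v)+H(t-\alpha(v))\,b(v).$$

On a bounded time interval, $\kappa=a$ near $v_*$ and $\kappa=b$ near $-v_*$. Hence $\kappa$ extends smoothly to $\mathbb S\times\mathbb R$, with $\kappa\perp v$ and $|\kappa|\le1$. Consider the admissible law

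$$u=(1-Z)u_{\mathcal P}+Z\,R\,\kappa(R^\top v,t),\qquad \dot R=(uv^\top-vu^\top)R,\quad R(0)=I. \tag{3}$$

The matrix $R$ transports the parallel frame of Bishop [16]. Differentiation shows that $R^\top v$ is constant, so it equals $v(0)$.

Suppose that, on some time interval, $Z=1$ and $\kappa(v(0),t)$ is a constant unit vector. Then $\dot u=(uv^\top-vu^\top)u=-v$, so the vehicle moves on a unit circle. Consequently, an arc with $Z=1$ consists of at most two arcs of unit circles, joined by a piece of length at most $\delta$. Its diameter is at most $4+\delta<w'$. ∎

## IV. Analysis of Continuous Guidance

We now show that these widths cannot be reduced. The geometric input is a form of Schur's classical chord estimate.

**Lemma 3 (Chords).** *For an admissible trajectory with $\rho=1$ and any $s\ge0$, the length $\ell(t)=|\xi(s+t)-\xi(s)|$ is strictly increasing on $[0,\pi]$, and $\ell(\pi)\ge2$.*

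*Proof.* The angle between two headings is at most the time between them. For $0\le t\le\pi$, this gives

$$\frac{d}{dt}\ell^2=2\int_0^t v(s+t)\cdot v(s+\tau)\,d\tau\ \ge\ 2\int_0^t\cos(t-\tau)\,d\tau=2\sin t .$$

Both claims follow. ∎

Let $c(s,t)\in\mathbb S$ be the direction of this chord, with $c(s,0)=v(s)$. For a continuous family of trajectories, Lemma 3 has two consequences.

- For $0<\ell_0\le2$, there is a unique $t\in[0,\pi]$ with $\ell(t)=\ell_0$. By uniqueness and compactness, it depends continuously on $s$ and the parameter.
- If $s\ge0$ and $t\in[0,\pi]$ depend continuously on the parameter, then $c(s,t)$ is homotopic to the initial heading, through $c(\lambda s,\lambda t)$ with $0\le\lambda\le1$.

The topological input is the cup-product computation behind Farber's formula for the topological complexity of even-dimensional spheres [12].

**Lemma 4 (Double coincidence).** *Let $n$ be odd, let $\Sigma_0$ be a closed connected oriented $(n-1)$-manifold, and let $e:\Sigma_0\to\mathbb S$ have nonzero degree. Suppose that $f,g:\Sigma_0\times\mathbb S\to\mathbb S$ are homotopic to the projection $\mathrm{pr}$ onto $\mathbb S$. Then $f(y,v)=g(y,v)=e(y)$ for some $(y,v)$.*

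*Proof.* Regard $e$ as a map on the product. Let $\omega$ generate $H^{n-1}(\mathbb S;\mathbb Z)$, and put $\mu=e^*\omega+\mathrm{pr}^*\omega$.

On the open set $\{f\ne e\}$, normalized linear interpolation deforms $f$ into $-e$. The antipodal map has degree $-1$, so $\mu$ restricts to zero on this set. The same holds on $\{g\ne e\}$.

If the two sets covered the product, the relative cup product [15, §3.2] would give $\mu\smile\mu=0$. But $\omega\smile\omega=0$ and $n-1$ is even, so

$$\mu\smile\mu=2\,e^*\omega\smile\mathrm{pr}^*\omega .$$

This class evaluates to $2\deg e\ne0$ on the fundamental class. ∎

**Lemma 5 (A common limitation).**

1. *If $w\le2\rho$, every evasive maneuver has a colliding trajectory.*

*Suppose in addition that $n$ is odd, that Assumption 1 holds, and that $\nu$ has nonzero degree on a component $\Sigma_0$ of $\Sigma$.*

2. *If $w\le4\rho$, every evasive maneuver has a colliding trajectory.*
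3. *If $w\le2\rho$, any two evasive maneuvers collide from a common initial state.*

*All these collisions occur by time $2\pi\rho$.*

*Proof.* 1) Fix $p\in\mathcal R$ and a nearest point $q\in\mathcal O$. Let $f(v)$ be the direction of the initial chord of length $w$ of the trajectory from $(p,v)$. The map $f$ is homotopic to the identity, so it is onto. When $f(v)=(q-p)/w$, the chord ends at $q$.

2) For $(y,v)\in\Sigma_0\times\mathbb S$, consider the trajectory from $(q(y)+w\nu(y),v)$. By (2), it starts on $\mathcal R$. Mark off two consecutive chords of length $w/2\le2$, with durations $t_1$ and $t_2$. Their directions

$$f=c(0,t_1),\qquad g=c(t_1,t_2)$$

are homotopic to the projection onto $\mathbb S$. By Lemma 4, there is a point at which $f=g=-\nu(y)$. At that point,

$$\xi(t_1+t_2)=q+w\nu-\tfrac w2\nu-\tfrac w2\nu=q\in\mathcal O .$$

3) Use the same initial states. Let $f$ and $g$ be the directions of the initial chords of length $w$ under the two maneuvers. Lemma 4 gives a state from which both chords end at $q(y)$. ∎

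Combining these lemmas gives the first main result.

**Theorem 1.** *Let $\mathcal O$ be nonempty and compact, and let $u_{\mathcal P}$ be any smooth admissible nominal law.*

1. *If $n$ is even, a safe continuous guidance law exists if and only if $w>2\rho$.*
2. *If $n$ is odd, then $w>2\rho$ is necessary and $w>4\rho$ is sufficient.*
3. *Let $n$ be odd. Suppose that $\mathcal O$ is convex, or that it is smooth, satisfies Assumption 1 and has a boundary component with nonzero Euler characteristic. Then a safe continuous guidance law exists if and only if $w>4\rho$.*

*Proof.* Lemmas 1 and 2 give sufficiency, and Lemma 5 gives necessity. In part 3, the degree hypothesis of Lemma 5 follows from Sections II-A and II-C. ∎

The bound $2\rho$ already applies to vehicles that follow a guiding field perfectly. Under the singularity-free hypothesis that produces a saddle point in [1], we obtain a collision.

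**Corollary 1.** *Let Assumption 1 hold, with $\chi(\mathcal O)\ne0$ and $w\le2\rho$. Let $G$ be a continuous unit vector field on the closed reactive area. Under every continuous guidance law, some vehicle starting at a point $p\in\mathcal R$ with heading $G(p)$ collides.*

*Proof.* Put $p(y)=q(y)+w\nu(y)$, and let $f(y)$ be the direction of the initial chord of length $w$. Then $f$ is homotopic to $G\circ p$, and hence to $G\circ q$. The last map has degree zero: it extends over $\mathcal O$ in the smooth case and factors through a contractible set in the convex case.

Without a collision, $f\ne-\nu$ everywhere. Then $f$ is homotopic to $\nu$, whose degree is $\chi(\mathcal O)\ne0$. This is a contradiction. ∎

The bounds also constrain barrier functions and discontinuous feedback. A *Krasovskii solution* is an absolutely continuous curve whose derivative lies, almost everywhere, in the closed convex hull of the closed-loop field over every neighborhood of the current state.

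**Corollary 2.** *Suppose that $w\le2\rho$, or that $w\le4\rho$ and the hypotheses of Theorem 1(3) hold.*

1. *Let $V(\xi,v)$ be $C^1$ and negative on $\mathcal O\times\mathbb S$, with $\max_u\dot V>0$ on $\{V=0\}$. Then $V<0$ at some state in $\mathcal R\times\mathbb S$.*
2. *Every admissible static feedback, continuous or not, has a Krasovskii solution from $\mathcal R\times\mathbb S$ that meets $\mathcal O$.*

*Proof.* 1) The set of admissible inputs is convex. As in [10], a partition of unity gives a smooth admissible feedback with $\dot V>0$ on $\{V=0\}$. It makes $\{V\ge0\}$ positively invariant, and Lemma 5 gives the claim.

2) Given a feedback $u$, put $u_j=\sum_i\varphi_i\,P_v\,u(\xi_i,v_i)$. Here $\{\varphi_i\}$ is a smooth partition of unity whose supports have diameter less than $1/j$, and $(\xi_i,v_i)\in\operatorname{supp}\varphi_i$. Each $u_j$ is smooth and admissible, so it has a trajectory from $\mathcal R\times\mathbb S$ that collides by time $2\pi$.

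A subsequence of these trajectories converges uniformly on $[0,2\pi]$, and the limit meets $\mathcal O$. The limit is a Krasovskii solution by the convergence theorem for upper semicontinuous inclusions with compact convex values [17, Ch. 1, §4]. ∎

*Remark 1.* Around a convex obstacle in $\mathbb R^3$, each individual state at distance greater than $\rho$ can be saved (Theorem 3). Nevertheless, every barrier function as in Corollary 2 must reject some state at distance $4\rho$.

*Remark 2.* The bound $4\rho$ concerns laws initialized from position and heading. If a body frame is part of the initial state, the vehicle can always turn in one body plane, and $w>2\rho$ suffices.

## V. Static Guidance Law

The law (3) needs a clock and an internal state, and it need not be penetrable. We now remove these defects when the turning radius is small relative to a smooth obstacle. Put $k=2$ if every component of $\partial\mathcal O$ has zero Euler characteristic, and $k=4$ otherwise. The value $k=4$ occurs only for odd $n$.

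Turning away from the inward normal works for all headings except those very close to that normal. We therefore first turn the vehicle *toward* the obstacle, onto a slightly tilted direction, and then turn it away. We call these stages the *funnel* and the *mirror*. Each uses a depth of about one turning radius.

The tilt is a tangent field on the boundary. If it has zeros, some vehicles slip through near them, so we place a second funnel and mirror behind each zero. A weak rotation about the normal keeps vehicles that linger between the stages from drifting away.

### A. Auxiliary fields

Fix $0<\varepsilon\le1$. After rescaling by $1/\rho$, put

$$w=k+\varepsilon,\qquad h=1+\varepsilon/5,\qquad \eta=\delta/10,$$

where $\delta>0$ is sufficiently small in terms of $\varepsilon$ and $n$. Constants in $O(\delta)$ depend only on $n$.

Let $\Lambda$ be the closure of $\{0<d\le w\}$, and let $\zeta=w-d$ be the depth. For small $\rho$, the function $\zeta$ is smooth on $\Lambda$ with unit gradient. Its second derivatives tend uniformly to zero as $\rho\to0$.

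**Lemma 6.** *There is $L_0$ such that, with $L=L_0+5/\delta+10$, the following holds for all small $\rho$. There are finitely many points $p_j\in\partial\mathcal O$, none if $k=2$. On $\Lambda$ there are a smooth function $z$, smooth unit fields $N=\nabla z/|\nabla z|$ and $M$, and a smooth field $\Omega$ of skew matrices with $\|\Omega\|\le1$, such that:*

1. *$z=\zeta$ where $\zeta\le1/2$, and $|z-\zeta|$, $\big||\nabla z|-1\big|$ and $\|DN\|$ are at most $\delta$.*
2. *On each patch $\Pi_j=\{\xi\in\Lambda:\zeta\ge3/4,\ |\xi-p_j|\le L\}$, the function $z$ is affine with unit gradient, and $\Omega$ is constant with $\Omega N=0$ and $\Omega^2=-P_N$.*
3. *$\angle(M,N)\le\delta$ and $\|DM\|=O(\delta)$. Moreover, $M=N$ where $|z-2h|\le1/4$.*
4. *$\angle(M,N)=\delta$ on $\{z=h\}\setminus\bigcup_jB(p_j,L_0)$ and on each set $\{z=3h\}\cap\Pi_j$.*

*Proof.* On the unscaled boundary, fix a tangent field $\tau$ with nondegenerate zeros $p_j$, and with no zeros if $k=2$. The derivative of $\tau/|\tau|$ is bounded by a constant divided by the distance to the zeros. This bound is invariant under rescaling. If there are no zeros, the rescaled derivative tends to zero.

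Extend $\tau/|\tau|$ to a field $\tau_0$ that is constant along normal segments. For $L_0$ large, $\|D\tau_0\|\le1$ outside the balls $B(p_j,L_0/2)$.

For small $\rho$, the balls $B(p_j,2L)$ are disjoint, and the signed distance extends $\zeta$ smoothly to them. Let $l_j$ be the affine Taylor polynomial of $\zeta$ at $p_j$. Choose cutoffs $\beta_j$ equal to $1$ near $\Pi_j$ and supported in $B(p_j,2L)\cap\{\zeta>1/2\}$, with $C^2$ norms bounded independently of $\rho$. Put

$$z=\zeta+\sum_j\beta_j(l_j-\zeta),\qquad \Omega=\sum_j\beta_j\Omega_j .$$

Here $\Omega_j$ is skew, annihilates $\nabla l_j$ and squares to $-I$ on its orthogonal complement. Such a matrix exists because $n-1$ is even whenever there are zeros. Since $z-\zeta\to0$ in $C^2$ as $\rho\to0$, parts 1 and 2 follow.

Choose constant unit vectors $\tau_j\perp\nabla l_j$. Project $\tau_0$ and the $\tau_j$ onto $N^\perp$ and normalize them. Cut off $\tau_0$ to $\{|z-h|<1/2\}\setminus\bigcup_jB(p_j,L_0/2)$, and cut off $\tau_j$ to $\{|z-3h|<1/2\}\cap B(p_j,2L)$. Use cutoffs with uniformly bounded gradients that equal $1$ on the sets in part 4.

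The sum $W$ of these fields satisfies $W\perp N$, $|W|\le1$ and $\|DW\|=O(1)$. The normalization of $N+W\tan\delta$ is the required field $M$. ∎

### B. The feedback

Choose a smooth $\psi\ge0$ with $\psi(0)>0$ and $\psi(s)=0$ for $s\ge\sin^2\eta$. For unit vectors $e$ and $v$, put

$$\sigma(e,v)=\frac{P_ve}{\sqrt{|P_ve|^2+\psi(|P_ve|^2)}} . \tag{4}$$

This smooth admissible input turns $v$ toward $e$, at unit rate if $\eta\le\angle(v,e)\le\pi-\eta$.

Write $\theta=\angle(v,N)$ and $\phi=\angle(v,M)$. Let $g=g_1(z)g_2(\theta)$, where both factors are smooth with values in $[0,1]$ and satisfy the following.

- $g_2=1$ for $\theta\le2\pi/3$, and $g_2=0$ for $\theta\ge3\pi/4$.
- $g_1=1$ for $z\le h$, and $g_1=0$ on $[h+\eta,2h]$.
- If $k=2$, then $g_1=0$ for $z\ge2h$.
- If $k=4$, then $g_1'>0$ on $(2h,2h+\eta)$, $g_1=1$ on $[2h+\eta,3h]$, and $g_1=0$ for $z\ge3h+\eta$.

The reactive law is

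$$u_{\mathcal R}=(1-\delta)\big[g\,\sigma(M,v)-(1-g)\,\sigma(N,v)\big]+\delta\,\Omega v . \tag{5}$$

We blend it with $u_{\mathcal P}$ in a thin outer shell. Let $0<r\le\eta/3$, $0\le\gamma\le\delta$ and $K>0$. Choose smooth functions $Z(\zeta),Y(\zeta)\in[0,1]$ such that $Z=0$ for $\zeta\le r$, $Z=1$ for $\zeta\ge2r$, $Y=1$ on $[r,2r]$, and $Y$ is supported in $(0,3r)$. Put

$$u=(1-\gamma Y)\big[(1-Z)u_{\mathcal P}+Zu_{\mathcal R}\big]+\gamma Y\tanh(K\cos\theta)\,P_vN . \tag{6}$$

The last term serves only to prevent trapping in the shell. To extend $u$ over the obstacle, multiply it by a cutoff that equals $1$ for $d\ge\varepsilon/10$ and vanishes near $\mathcal O$. The resulting feedback is smooth and admissible on $\mathbb R^n\times\mathbb S$, and equals $u_{\mathcal P}$ for $d\ge w$. Its flow is complete.

### C. Analysis

**Lemma 7 (Passage through the layer).** *Suppose that a trajectory of (6) is at depth $\zeta=2r$ with $\theta\le\pi/2$. Then $z\le kh$ until it leaves the closed reactive area. The initial states whose trajectories reach such a state and then never leave have measure zero.*

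*Proof.* Where $z\le kh$, we have $d\ge\varepsilon/5-\delta>\varepsilon/10$, so the final cutoff plays no role. Where $\zeta\ge2r$, we have $u=u_{\mathcal R}+O(\delta)$, and $u=u_{\mathcal R}$ if $\zeta\ge3r$. Lemma 6 gives

$$\dot z=(1+O(\delta))\cos\theta,\qquad |\dot\theta|\le1+\delta,$$

and, for $\zeta\ge2r$,

$$\begin{aligned}
\dot\phi&=-1+O(\delta)&&\text{if }g=1,\ \eta\le\phi\le\pi-\eta,\\
\dot\theta&=-1+O(\delta)&&\text{if }g=1,\ \theta=\pi/2,\\
\dot\theta&=1+O(\delta)&&\text{if }g=0,\ \eta\le\theta\le\pi-\eta.
\end{aligned} \tag{7}$$

*Step 1: Exit.* Suppose that $\theta\ge3\pi/4$ at some point with $\zeta\ge2r$. Then $g=0$, and by (7) the inequality $\theta\ge3\pi/4$ persists while $\zeta\ge2r$. Thus $\dot z\le-1/2$ until $\zeta=2r$. During a further time $5r$ we have $\theta\ge2\pi/3$, so the vehicle crosses the shell and leaves.

*Step 2: Funnel.* Let $(z_0,z_1)$ be $(2r,h)$ or, if $k=4$, $(2h+\eta,3h)$. Suppose that $z=z_0$ and $\theta\le\pi/2$. By (7), $\theta<\pi/2$ at later times while $z\le z_1$. Hence $z$ increases and $g=1$.

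The angle $\phi$ starts at most at $\pi/2+\delta$. It decreases at rate $1+O(\delta)$ until $\phi\le\eta$, and this bound then persists. During the decrease, $z$ gains at most

$$\int(\cos\phi+O(\delta))\,dt\le1+O(\delta)<h-\eta\le z_1-z_0 .$$

The vehicle therefore reaches $z=z_1$ within time $4$, with $\phi\le\eta$.

It then crosses $[z_1,z_1+\eta]$ within time $2\eta$, during which $\theta$ changes by at most $3\eta$. So $\theta\le2\delta$ at $z=z_1+\eta$. If $\angle(M,N)=\delta$ at the point where it crossed $z=z_1$, then also $\theta\ge\delta-4\eta>\eta$.

*Step 3: Mirror.* Suppose that $z=z_1+\eta$ and $\eta\le\theta\le2\delta$. While $z\in[z_1+\eta,z_1+h]$ and $\theta\le3\pi/4$, we have $g=0$, and (7) gives

$$z=z_1+\eta+\sin\theta+O(\delta).$$

The depth increases until $\theta=\pi/2$ and stays below $z_1+h$. For $\pi/2\le\theta\le3\pi/4$ we have $\sin\theta>0.7$, so the depth stays above $z_1+\eta$. Hence $\theta$ reaches $3\pi/4$, and Step 1 applies. This completes the proof for $k=2$.

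*Step 4: Near a zero of the tilt.* It remains to treat a vehicle with $\theta<\eta$ at $z=h+\eta$. By Step 2 and Lemma 6(4), it crossed $z=h$ inside some $B(p_j,L_0)$. In $\Pi_j$, for $h+\eta\le z\le2h+\eta$, the input is exactly

$$u=(1-\delta)(2g-1)\,\sigma(N,v)+\delta\,\Omega v .$$

The norm $|\sigma(N,v)|$ depends only on $\theta$. Thus $(z,\theta)$ obeys the autonomous planar system

$$\dot z=\cos\theta,\qquad \dot\theta=(1-\delta)(1-2g)\,|\sigma(N,v)| . \tag{8}$$

To bound the sideways motion, consider the center of gyration $m=P_N\xi+\delta^{-1}\Omega v$. From $\Omega^2=-P_N$, $\Omega N=0$ and $|\Omega v|=\sin\theta$, we obtain

$$|\dot m|=\delta^{-1}(1-\delta)\,|2g-1|\,|\Omega\,\sigma(N,v)|\le\delta^{-1}|\cos\theta|=\delta^{-1}|\dot z| .$$

In each case below, $z$ reverses direction at most once while (8) is used. Its total variation is then at most $2h<3$, so $P_N\xi$ moves by at most $5/\delta$. By the choice of $L$, the vehicle stays in $\Pi_j$ throughout this motion and for a further time $4$. There are three cases.

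(a) *It reaches $z=2h+\eta$ before $\theta$ exceeds $\pi/2$.* Step 2 applies with $z_1=3h$. The vehicle crosses $z=3h$ in $\Pi_j$, where $\angle(M,N)=\delta$. Step 3 then applies.

(b) *The angle $\theta$ first reaches $\pi/2$ at a depth $\bar z<2h+\eta$.* There $\dot\theta\ge0$. Equality is impossible, because an equilibrium of (8) cannot be reached in finite time. Hence $g_1(\bar z)<1/2$. Since $g_1$ is nondecreasing on $[h+\eta,2h+\eta]$, the rate $\dot\theta$ stays above a positive constant as $z$ decreases, until $\theta=3\pi/4$.

Because $|\dot\theta|\le1$, we have $\bar z\ge h+\eta+1-\sin\eta$. Before $\theta=3\pi/4$, the depth decreases by at most

$$\eta+\frac{1-\sin(3\pi/4)}{1-\delta}<\frac12 .$$

So $\theta$ reaches $3\pi/4$ while $z>h+\eta$, and Step 1 applies.

(c) *The inequalities $\theta<\pi/2$ and $z<2h+\eta$ hold forever.* Then $z$ converges. Both $\dot z$ and $\dot\theta$ are uniformly continuous, so first $\theta\to\pi/2$ and then $\dot\theta\to0$. The limiting depth is therefore the unique $z_*\in(2h,2h+\eta)$ with $g_1(z_*)=1/2$.

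The linearization of (8) at $(z_*,\pi/2)$ has eigenvalues $\pm\sqrt{2(1-\delta)g_1'(z_*)}$. Hence $(z,\theta)$ eventually lies on the local stable curve of a hyperbolic saddle. The corresponding states over $\Pi_j$ form a null set. So does the union of its preimages under the integer-time maps of the flow. ∎

In case (c) the vehicle circles forever at a depth of about two turning radii. This holding pattern plays the role of the saddle point in [1].

**Lemma 8 (Leaving the outer shell).** *Suppose that no forward trajectory of $u_{\mathcal P}$ stays in $\mathcal R$ forever. Then $\gamma$, $K$ and $r$ can be chosen so that the set $\Gamma$ of states whose forward trajectories under (6) stay in $\{0\le\zeta\le2r\}$ has measure zero.*

*Proof.* By compactness, there is $T>0$ such that no nominal trajectory stays in $\mathcal R$ during $[0,T]$. There is then $\gamma\in(0,\delta]$ such that no admissible trajectory satisfies both

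$$0\le\zeta\le\gamma\ \text{ on }[0,T],\qquad \int_0^T|u-u_{\mathcal P}|\,dt\le4\gamma T. \tag{9}$$

Otherwise the Arzelà–Ascoli theorem, with $\gamma\to0$, would produce a nominal trajectory in $\mathcal R$ on $[0,T]$.

Require $2r\le\gamma$, and consider a trajectory in $\Gamma$. Where $Y\ne1$ we have $Z=0$, so $|u-u_{\mathcal P}|\le2\gamma$. Elsewhere $|u-u_{\mathcal P}|\le2$. Since (9) fails, $Y=1$ during a subset of $[0,T]$ of length greater than $\gamma T$.

The divergence of the closed-loop field on $\mathbb R^n\times\mathbb S$ is $\operatorname{div}_vu$. The first term of (6) has divergence at least $-C$, with $C$ independent of $K$ and $r$. For the second term,

$$\operatorname{div}_v\big(\tanh(K\cos\theta)P_vN\big)=\frac{K\sin^2\theta}{\cosh^2(K\cos\theta)}-(n-1)\cos\theta\,\tanh(K\cos\theta).$$

Choose $K>2C/\gamma^2$. On $\Gamma$, the bounds $0\le\zeta\le2r$ and $|\ddot\zeta|\le2$ force $|\cos\theta|=|\dot\zeta|\le\sqrt{8r}$. For small $r$, the displayed expression is therefore at least $K/2$ on $\Gamma$. It follows that

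$$\int_0^T\operatorname{div}_vu\,dt\ge(\gamma^2K/2-C)\,T>0$$

along every trajectory in $\Gamma$. By Liouville's formula, the time-$T$ map expands the volume of the compact set $\Gamma$ by a factor greater than one. It also maps $\Gamma$ into itself, so this volume is zero. ∎

**Theorem 2.** *Let $\mathcal O$ be a smooth compact obstacle. Put $k=2$ if all components of $\partial\mathcal O$ have zero Euler characteristic, and $k=4$ otherwise. For each $0<\varepsilon\le1$ there is $\rho_0>0$ such that the following hold for all $\rho<\rho_0$ and every smooth admissible nominal law.*

1. *If $w\le k\rho$, no continuous guidance law is safe.*
2. *If $w=(k+\varepsilon)\rho$, there is a safe smooth static guidance law.*
3. *If $w=(k+\varepsilon)\rho$ and no forward nominal trajectory stays in $\mathcal R$ forever, this law can also be chosen penetrable.*

*Proof.* Assumption 1 holds for small $\rho$, so part 1 follows from Theorem 1.

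For part 2, use (6). During a visit to the closed reactive area, a vehicle either stays in $\{\zeta<2r\}$ or reaches $\zeta=2r$ for a first time. At that time $\theta\le\pi/2$. By Lemma 7, $z\le kh$ for the rest of the visit, so $d>0$.

For part 3, choose the parameters as in Lemma 8. A trajectory with a visit that never ends either enters $\Gamma$ or is exceptional in Lemma 7. The set $\Gamma$ is null and positively invariant, and the integer-time maps are diffeomorphisms. Both alternatives therefore occur only for a null set of initial states. ∎

In $\mathbb R^3$, a large solid torus thus needs only about half the reactive width of a ball.

## VI. Switching Between Evasive Maneuvers

A narrower reactive area can be used if the vehicle chooses among several maneuvers on entry. Let $\mathcal N(w)$ be the least number of evasive maneuvers that together save every state in $\mathcal R\times\mathbb S$.

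**Theorem 3.** *For every nonempty compact convex obstacle and $w>\rho$, the value of $\mathcal N(w)$ is as follows.*

| | $\rho<w\le2\rho$ | $2\rho<w\le4\rho$ | $w>4\rho$ |
|---|---|---|---|
| $n$ even | 2 | 1 | 1 |
| $n$ odd | 3 | 2 | 1 |

*Proof.* Lemma 5 gives the lower bounds. Lemmas 1 and 2 give the entries equal to $1$.

Let $n$ be odd and $w>2$. Take the fields $a$ and $b$ from Lemma 2, and cut them off near $-v_*$ and $v_*$ respectively. This gives two continuous tangent fields of norm at most one, and at each heading at least one of them has norm one. Each field defines a maneuver: follow the circle or line with that initial curvature vector. A unit circle stays within distance $2<w$ of its starting point, so these two maneuvers suffice.

Now let $1<w\le2$. For $p\in\mathcal R$, let $e(p)$ be the unit vector toward the nearest point of $\mathcal O$. By convexity,

$$\mathcal O\subseteq\{\xi:(\xi-p)\cdot e(p)\ge w\}.$$

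Choose $0<\delta<1/2$ with $1+\pi\delta<w$. Put $m_0=e$, and let $m_i$ be the normalization of $e+\delta\tau_i$, so that $|m_i-e|\le\delta$. For even $n$, use the single field $\tau_1=Je$. For odd $n$, let $\tau_1$ and $\tau_2$ be the projections onto $e^\perp$ of two fixed orthonormal vectors.

In both cases the $\tau_i$ have no common zero. By compactness, there is $0<\eta<\pi/4$ with $\max_i\angle(m_0,m_i)>2\eta$ on $\mathcal R$. Define $\sigma$ by (4) with this $\eta$. Let the $i$th maneuver from $p$ be

$$\dot v=-\sigma(m_i(p),v).$$

Every initial heading makes an angle $\phi\ge\eta$ with some $m_i(p)$. Under the corresponding maneuver, $\phi$ increases at unit rate until $\phi\ge\pi-\eta$, and this bound then persists. Since $e\cdot v\le\cos\phi+\delta$, the advance along $e$ during the first phase never exceeds $1+\pi\delta<w$. During the second phase, $e\cdot v<0$. The state is therefore saved. This uses two maneuvers for even $n$ and three for odd $n$. ∎

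*Remark 3.* The first column equals the topological complexity of the sphere of headings [12]. For these vehicles, one maneuver can be dropped each time the width passes a multiple of the turning diameter, until a single maneuver remains.

## VII. Conclusion and Future Work

For a vehicle that cannot stop, the topological limitation of composite guidance becomes a sharp requirement on the reactive area. Around a convex obstacle, its width must exceed two turning radii in even dimensions and four in odd dimensions. For smooth obstacles and small turning radii, the Euler characteristics of the boundary components decide between the two constants, and smooth static feedback approaches the relevant one.

Three questions remain open.

1. In odd dimensions, does static feedback suffice for every $w>4\rho$ when the obstacle is not large relative to $\rho$?
2. How do the thresholds change for moving obstacles?
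3. Can penetrability be strengthened, at the same width, to a guarantee that almost every vehicle rejoins the path beyond the obstacle?

## References

[1] W. Yao, B. Lin, B. D. O. Anderson, and M. Cao, "Guiding vector fields for following occluded paths," arXiv:2205.12760, 2022.

[2] Y. A. Kapitanyuk, A. V. Proskurnikov, and M. Cao, "A guiding vector-field algorithm for path-following control of nonholonomic mobile robots," *IEEE Trans. Control Syst. Technol.*, vol. 26, no. 4, 2018.

[3] L. Huber, J.-J. Slotine, and A. Billard, "Avoidance of concave obstacles through rotation of nonlinear dynamics," arXiv:2306.16160, 2023.

[4] T. G. Molnar, S. K. Kannan, J. Cunningham, K. Dunlap, K. L. Hobbs, and A. D. Ames, "Collision avoidance and geofencing for fixed-wing aircraft with control barrier functions," arXiv:2403.02508, 2024.

[5] Z. Xiao, T. Teng, W. Yao, H. Zhang, X. Wang, and Y. Wang, "Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems," arXiv:2609.15266, 2026.

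[6] E. Squires, R. Konda, P. Pierpaoli, S. Coogan, and M. Egerstedt, "Safety with limited range sensing constraints for fixed wing aircraft," arXiv:2010.10883, 2020.

[7] L. Lamport, "Buridan's principle," *Found. Phys.*, vol. 42, no. 8, pp. 1056–1066, 2012.

[8] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. Amer. Control Conf.*, 2006.

[9] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[10] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[11] N. C. Saldanha and P. Zühlke, "Homotopy type of spaces of curves with constrained curvature on flat surfaces," arXiv:1410.8590, 2014.

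[12] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, pp. 211–221, 2003.

[13] J. W. Milnor, *Topology from the Differentiable Viewpoint*. Univ. Press of Virginia, 1965.

[14] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[15] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[16] R. L. Bishop, "There is more than one way to frame a curve," *Amer. Math. Monthly*, vol. 82, no. 3, pp. 246–251, 1975.

[17] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.
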